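# The Integrality Gap of the Configuration LP for d-Dimensional Bin Packing Is Linear in d

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Round and Approx method of Bansal, Caprara and Sviridenko turns a subset-oblivious algorithm with guarantee $\rho$ into a rounding of the configuration *Linear Program* (LP) that loses a factor of about $1+\ln\rho$. For packing $d$-dimensional boxes into unit cubes, this bounds the asymptotic integrality gap of the LP by $O(d)$, although the best approximation guarantees known for the problem are exponential in $d$. We ask whether this bound is tight, and show that it is.

For $d$-dimensional bin packing without rotations, we prove that the asymptotic integrality gap is $\Theta(d)$, with a very small explicit constant in the lower bound. The lower bound holds even if all sides of all items exceed $1/3$. To our knowledge, no lower bound growing with $d$ was previously known.

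We also prove that every subset-oblivious algorithm for these instances has $\rho\ge(4/3)^{\lfloor d/2\rfloor}$, regardless of its running time. Consequently, for $d\ge 20$, Round and Approx on these instances is not itself subset oblivious with its own guarantee.

The main tool is a general method that converts the coloring gap of a single instance with sides above $1/3$ and bounded LP value into an asymptotic integrality gap, at the price of a constant factor in the dimension.

## 1 Introduction

We study how far the configuration LP can be from the optimum when the items to be packed are boxes, and determine the answer as a function of the dimension, up to a constant factor.

In *$d$-Dim(ensional) Bin Packing*, a set of axis-parallel $d$-dimensional boxes must be packed without overlap into as few unit cubes as possible. Except in one final remark, the boxes may not be rotated. The *configuration LP* covers the items fractionally by sets that fit into one bin. Its *asymptotic integrality gap* $\gamma_d$ is the worst ratio between the optimum and the LP value, for fixed $d$, on instances that need many bins.

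The *Round and Approx* (R&A) method of Bansal, Caprara and Sviridenko [1] samples bins from an LP solution and hands the remaining items to a *subset-oblivious* algorithm. If this algorithm has guarantee $\rho$, the total is about $1+\ln\rho$ times the LP value. In dimension $d$ one can take $\rho=2^{O(d)}$, which gives $\gamma_d=O(d)$. This consequence is implicit in the final remarks of [1], where it is observed that a guarantee polynomial in $d$ for the LP would carry over to the problem itself.

The bound is the logarithm of an exponential estimate, and either step could be wasteful. There might be a much better subset-oblivious algorithm, or a much better way of rounding. We show that neither exists.

### Literature review

For $d=1$ the optimum exceeds the LP value by a sublinear additive term [14, 13], so $\gamma_1=1$. This term was recently shown to be unbounded [19, 9].

For $d=2$ there is no asymptotic approximation scheme unless P=NP [2, 7]. R&A gives the guarantee $1.525\ldots$ [1], which Bansal and Khan [3] improved to $1.405\ldots$. They also showed that algorithms rounding the items to constantly many types cannot beat $4/3$.

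For general fixed $d$, Caprara [6] obtained the guarantee $(1.691\ldots)^{d-1}$. Ray and Sandeep [20] proved that a factor $d^{1-\varepsilon}$ is hard to achieve when $d$ is part of the input, by realizing graph coloring with boxes. Their instances have only $d$ items, so they say nothing about $\gamma_d$. They also show that the embedding of bounded set systems that works for vector packing has no direct analogue for boxes in fixed dimension.

For $d$-Dim Vector Packing, R&A gives $1+\ln d$ [1], slightly improved in [16], and the order $\ln d$ is best possible in polynomial time unless P=NP [21]. For boxes, we know of no earlier lower bound on $\gamma_d$ that tends to infinity with $d$.

### Contribution and outline

Our main result is that $\gamma_d=\Theta(d)$. The lower bound uses only *fat* items, whose sides all exceed $1/3$. For such items and fixed $d$ the LP can be solved exactly in polynomial time, so the gap concerns a case in which R&A can actually be run.

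A large gap on one instance does not give an asymptotic gap. If every item is copied $n$ times, a basic LP solution can be rounded up with an additive loss independent of $n$, and the gap vanishes. We need copies that cannot profit from sharing bins. Moreover, we can afford only $O(d)$ coordinates to enforce this, however many copies there are.

Section 3 gives a general method for building such copies. Its analysis rests on a linear-algebraic lemma proved in Section 4. In Section 5 we apply the method to a realization of the Kneser graph by boxes and obtain the main result. In Section 6 we give an exponential lower bound for subset-oblivious algorithms. It answers negatively, for fat boxes in high dimension, the question in [1] of whether R&A is itself subset oblivious.

Several ingredients come from elsewhere. Bounding a packing by the rank of a tensor power follows Haemers [12] and the work on Sperner capacity in [4, 5]. Orthonormal representations are due to Lovász [18], and fooling-set matrices of low rank are studied in [8, 11]. Our union bound over a small family of "closed" sets is in the spirit of the container method [15]. The instance of Section 6 is a power of the two-dimensional example of [3].

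## 2 Preliminaries

We write $[n]:=\{1,\dots,n\}$. An instance is a finite set $I$ of items, item $i$ having sides $t_i^1,\dots,t_i^d\in(0,1]$. A *configuration* is a set of items that can be translated into the unit cube with disjoint interiors. We let $\mathrm{opt}(I)$ be the minimum number of configurations covering $I$, and $\mathrm{lp}(I)$ be the value of

$$\min\Big\{\sum_{C}x_C:\ \sum_{C\ni i}x_C\ge 1\ (i\in I),\ x\ge 0\Big\},\tag{1}$$

where $C$ ranges over the configurations. The asymptotic integrality gap is

$$\gamma_d:=\lim_{z\to\infty}\ \sup\big\{\mathrm{opt}(I)/\mathrm{lp}(I):\ I\text{ is $d$-dimensional},\ \mathrm{lp}(I)\ge z\big\}.$$

We let $\gamma_d^{\rm fat}\le\gamma_d$ be the same quantity for instances of fat items. Adding a coordinate in which all sides equal 1 changes neither $\mathrm{opt}$ nor $\mathrm{lp}$, so both gaps are nondecreasing in $d$.

Two items *conflict* if their sides sum to more than 1 in every coordinate, in which case they cannot share a bin. We let $\chi(I)\le\mathrm{opt}(I)$ be the chromatic number of the conflict graph.

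**Lemma 1** *A set $C$ of fat items is a configuration if and only if there are bits $p_i^j$, for $i\in C$ and $j\in[d]$, such that any two distinct items $i,i'\in C$ have a coordinate $j$ with $p_i^j\ne p_{i'}^j$ and $t_i^j+t_{i'}^j\le1$.*

**Proof** In a packing, the projection of the interior of item $i$ on axis $j$ is an open interval of length more than $1/3$, so it contains $1/3$ or $2/3$. Let $p_i^j:=0$ if it contains $1/3$, and $p_i^j:=1$ otherwise. Two items have disjoint projections on some axis, and that axis has the required properties. Conversely, given the bits, push each item to the end of each axis indicated by its bit. □

We say that a coordinate as in Lemma 1 *separates* the two items. Note that neither item has side 1 in it. The lemma shows that a bin holds at most $2^d$ fat items, so every fat instance satisfies

$$\mathrm{opt}(I)\le|I|\le 2^d\,\mathrm{lp}(I).\tag{2}$$

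We also need a *fooling-set matrix* whose rank is about the square root of its size. Such matrices were constructed by Friesen, Hamed, Lee and Theis [11]. A simple version with a weaker constant suffices here.

**Lemma 2** *For every $h\ge1$ there is a real matrix $F$ of rank at most $2h$, with rows and columns indexed by $\Sigma:=[h]^2$, such that $F(\sigma,\sigma)=1$ for all $\sigma$ and $F(\sigma,\tau)F(\tau,\sigma)=0$ for all $\sigma\ne\tau$.*

**Proof** Let $F(\sigma,\tau):=\mathbf 1[\sigma_1=\tau_1]-\mathbf 1[\sigma_2<\tau_2]$. Each of the two terms has rank at most $h$, and the diagonal entries equal 1. Let $\sigma\neq\tau$. If $\sigma_1=\tau_1$, we may assume $\sigma_2<\tau_2$. If $\sigma_1\ne\tau_1$, we may assume $\sigma_2\ge\tau_2$. In both cases $F(\sigma,\tau)=0$. □

From now on $h:=2^{12}$, so that $|\Sigma|=2^{24}$ and $F$ has rank at most $2^{13}$. Finally, we fix the *offsets*

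$$\Delta_\ell:=1/(6+\ell),\qquad \ell=1,2,\dots$$

We use only that they are positive, strictly decreasing, and smaller than $1/6$.

## 3 The General Method

The method takes a nonempty fat instance $G$ in dimension $m\ge3$, a number $\lambda\ge\mathrm{lp}(G)$, and an integer $n\ge 1$. Let

$$\nu:=\lceil16\lambda\ln(5\lambda)\rceil,\qquad \kappa:=2+2\nu|\Sigma|,\qquad N:=2m.$$

It constructs an instance $I$ in dimension $\kappa m$ as follows.

1. Choose *partial colorings* $c_1,\dots,c_m:G\to[\nu]\cup\{*\}$ with two properties. Distinct items $g,g'$ with $c_b(g)=c_b(g')\neq *$ never conflict, and each item $g$ has $c_b(g)=*$ for fewer than $m/16$ indices $b$.

2. Choose a set $U\subseteq\Sigma^m$ of $K\ge 2^{20m}$ *words*, any two of which differ in at least $m/8$ positions.

3. Assign to each word $u\in U$ a *frame* $\eta(u)\in\{0,1\}^N$, as given by Lemma 4 below.

4. Create an item $(\ell,u,g)$ for each *level* $\ell\in[n]$, word $u\in U$ and item $g\in G$. There are two kinds of coordinates.
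   - The *base* coordinates are the pairs $(j,f)\in[m]\times\{0,1\}$. The side of $(\ell,u,g)$ is $t_g^j$ if $f=\eta_j(u)$, and 1 otherwise.
   - The *lock* coordinates are the tuples $(b,\sigma,c,f)\in[m]\times\Sigma\times[\nu]\times\{0,1\}$. Those with first entry $b$ form *block* $b$. If $c_b(g)=*$, the item has side 1 throughout block $b$. Otherwise its side in $(b,\sigma,c,f)$ is
$$\begin{cases}1/2-\Delta_\ell\quad(\textit{short}) & \text{if }(\sigma,c,f)=(u_b,\ c_b(g),\ \eta_{m+b}(u)),\\ 1/2+\Delta_\ell\quad(\textit{long}) & \text{if }F(\sigma,u_b)=0,\\ 1&\text{otherwise.}\end{cases}$$

The first two cases exclude each other because $F(u_b,u_b)=1$. All items are fat, and each has at most one short side per block. We call the set of items with given $\ell$ and $u$ a *group*. There are $nK$ groups, each of which plays the role of one copy of $G$.

The intuition is as follows. Within a level, short and long sides complement each other exactly, which lets all $K$ groups share a bin. Across levels they fit in only one direction, and the low rank of $F$ then limits how many groups can be combined.

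This leaves a loophole, since items of different levels may also be separated by two short sides, or by a base coordinate. To close it, every coordinate comes in two versions $f=0,1$, and the frame decides at random which version a word uses. Finally, the partial colorings prevent the lock coordinates from resolving the conflicts of $G$.

The method has the following guarantee.

**Theorem 1** *Let $G$ be a nonempty fat instance in dimension $m\ge3$ with $\mathrm{lp}(G)\le\lambda$. For every $n\geq 1$, the method produces a fat instance $I$ in dimension $\kappa m$, where $\kappa$ depends only on $\lambda$, such that*

$$\mathrm{lp}(I)\le n\,\mathrm{lp}(G)\qquad\text{and}\qquad \mathrm{opt}(I)\ge n\,\chi(G)/2.$$

By (2), $\mathrm{lp}(I)$ tends to infinity with $n$. Hence we have:

**Corollary 1** *Under the same assumptions, $\gamma_d^{\rm fat}\ge\chi(G)/(2\lambda)$ for every $d\ge\kappa m$.*

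We first check that Steps 1 and 2 can be carried out. The partial colorings come from the randomized rounding step of R&A, applied to $G$.

**Lemma 3** *Partial colorings as in Step 1 and a set of words as in Step 2 exist.*

**Proof** Let $x^*$ be an optimal solution of (1) for $G$, and note that $1\le\mathrm{lp}(G)\le\lambda$. Independently for each $b$, draw $\nu$ independent configurations, choosing $C$ with probability $x_C^*/\mathrm{lp}(G)$. Let $c_b(g)$ be the index of the first one containing $g$, or $*$ if there is none. Items of the same color lie in a common configuration, so they do not conflict.

We have $\Pr[c_b(g)=*]\le e^{-\nu/\lambda}$. Thus $g$ receives at least $m/16$ stars with probability at most

$$2^m e^{-\nu m/(16\lambda)}\le 2^m(5\lambda)^{-m}.$$

By (2), $|G|\le\lambda2^m$. The probability that this happens for some $g$ is therefore at most $\lambda\,(4/(5\lambda))^m<1$.

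Choose the words greedily. Each chosen word rules out at most $2^m|\Sigma|^{m/8}=2^{4m}$ of the $2^{24m}$ words, so we obtain at least $2^{20m}$ of them. □

The key lemma involves no geometry. A *signature* is a triple $z=(u,y,p)\in U\times\{0,1\}^N\times\{0,1\}^N$. We say that $z$ *avoids* $z'=(u',y',p')$ if

- $F(u_b,u'_b)=0$ for some $b\in[m]$, or
- $y_j=y'_j$ and $p_j\ne p'_j$ for some $j\in[N]$.

This relation is not symmetric.

**Lemma 4** *There is a map $\eta:U\to\{0,1\}^N$ with the following property. Let $Z_1,\dots,Z_s$ be sets of signatures of the form $(u,\eta(u),p)$, each set containing at most one signature per word. If every member of $Z_i$ avoids every member of $Z_{i'}$ whenever $i<i'$, then*

$$|Z_1|+\dots+|Z_s|\le 2K.$$

The proof is given in Section 4.

**Proof of Theorem 1** We prove three claims.

*Claim 1: For every configuration $C$ of $G$ and every level $\ell$, the set $\{(\ell,u,g):u\in U,\ g\in C\}$ is a configuration of $I$.*

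Fix a packing of $C$. In base coordinate $(j,\eta_j(u))$, give $(\ell,u,g)$ the interval that $g$ occupies on axis $j$. In the lock coordinates, place every short side on $[0,1/2-\Delta_\ell]$ and every long side on $[1/2-\Delta_\ell,1]$.

Two items with the same word have the same frame, so they are disjoint in some base coordinate. Now consider $(\ell,u,g)$ and $(\ell,u',g')$ with $u\ne u'$. The words differ in at least $m/8$ positions, while $g$ and $g'$ together have fewer than $m/8$ stars. Hence there is a block $b$ with $u_b\ne u'_b$ in which neither item has a star. By Lemma 2 we may assume $F(u_b,u'_b)=0$. The second item is then long in the coordinate of block $b$ in which the first is short, so the two are disjoint. This proves the claim.

Giving each of these configurations the weight that $C$ has in an optimal LP solution for $G$, we get $\mathrm{lp}(I)\le n\,\mathrm{lp}(G)$.

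*Claim 2: In any packing of $I$, each group meets at least $\chi(G)$ bins.*

It suffices to show that $(\ell,u,g)$ and $(\ell,u,g')$ conflict whenever $g$ and $g'$ do. In every base coordinate their sides clearly sum to more than 1. In a lock coordinate, a sum of at most 1 requires one item to be short and the other to be short or long. Suppose that the first is short in $(b,\sigma,c,f)$, so that $\sigma=u_b$ and $c=c_b(g)$. The second is not long there, because $F(u_b,u_b)=1$. It is not short there either, because Step 1 gives $c_b(g')\ne c$.

*Claim 3: Every configuration of $I$ meets at most $2K$ groups.*

Fix a configuration, together with bits as in Lemma 1, and keep one item from each group that it meets. Give a kept item $(\ell,u,g)$ the signature $(u,\eta(u),p)$, where:

- for $j\in[m]$, $p_j$ is its bit in the base coordinate $(j,\eta_j(u))$;
- for $b\in[m]$, $p_{m+b}$ is its bit in its short coordinate of block $b$, or 0 if it has none.

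Let $Z_\ell$ be the set of signatures of the kept items of level $\ell$. It contains at most one signature per word, and $\sum_\ell|Z_\ell|$ is the number of groups met.

Consider kept items $(\ell,u,g)$ and $(\ell',u',g')$ with $\ell<\ell'$, with signatures $(u,\eta(u),p)$ and $(u',\eta(u'),p')$. Take a coordinate that separates them. If it is a base coordinate $(j,f)$, then $\eta_j(u)=\eta_j(u')=f$ and $p_j\ne p'_j$.

Suppose instead that it is a lock coordinate $(b,\sigma,c,f)$. The first item cannot be long there, since

$$(1/2+\Delta_\ell)+(1/2-\Delta_{\ell'})>1.$$

So it is short, and $\sigma=u_b$. If the second item is long, then $F(u_b,u'_b)=0$. If it is short, then $\eta_{m+b}(u)=\eta_{m+b}(u')=f$ and $p_{m+b}\ne p'_{m+b}$.

In all cases the first signature avoids the second, and the claim follows from Lemma 4.

Finally, count the pairs consisting of a bin of an optimal packing and a group that it meets. Claims 2 and 3 give $nK\chi(G)\le 2K\,\mathrm{opt}(I)$. □

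## 4 A Rank Bound for Signatures

The bits $p$ in Lemma 4 describe positions in a bin. They are chosen after the frames are known, and may depend arbitrarily on the word. The next lemma lets us count frames without any loss from this freedom.

**Lemma 5** *There are unit vectors $v(y,p)\in\mathbb R^{2^N}$, for $y,p\in\{0,1\}^N$, such that:*

*(a) $v(y,p)$ and $v(y',p')$ are orthogonal if $y_j=y'_j$ and $p_j\ne p'_j$ for some $j$;*

*(b) for every map $\omega:\{0,1\}^N\to\{0,1\}^N$, the $2^N$ vectors $v(y,\omega(y))$ are linearly independent.*

**Proof** For an angle $\theta$ to be chosen, let

$$v(y,p):=\bigotimes_{j=1}^N(\cos\varphi_j,\ \sin\varphi_j),\qquad \varphi_j:=(2y_j-1)\theta+p_j\pi/2.$$

These are unit vectors, and (a) holds because the $j$-th factors are orthogonal.

Fix $\omega$. To each tensor factor apply the invertible complex-linear map $(x_1,x_2)\mapsto(x_1-\mathrm i x_2,\ x_1+\mathrm i x_2)$, which sends $(\cos\varphi,\sin\varphi)$ to $(e^{-\mathrm i\varphi},e^{\mathrm i\varphi})$. Put $\zeta:=e^{\mathrm i\theta}$. The image of $v(y,\omega(y))$ has, in position $y'\in\{0,1\}^N$, the entry

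$$\epsilon_{y,y'}\prod_{j=1}^N\zeta^{(2y_j-1)(2y'_j-1)}=\epsilon_{y,y'}\ \zeta^{\,N-2\,\mathrm{dist}(y,y')}.$$

Here $\mathrm{dist}$ is the Hamming distance, and $\epsilon_{y,y'}\in\{\pm1,\pm\mathrm i\}$ does not depend on $\theta$.

The determinant of this $2^N\times2^N$ matrix is a Laurent polynomial in $\zeta$. Only the identity permutation contributes to the coefficient of $\zeta^{N2^N}$, so the polynomial is nonzero. There are finitely many maps $\omega$, and we choose $\theta$ so that $\zeta$ is a root of none of their polynomials. □

**Proof of Lemma 4** The plan is to enlarge the sets $Z_i$ to sets drawn from a small family that does not depend on $\eta$, and then to choose $\eta$ at random.

For signatures $z=(u,y,p)$ and $z'=(u',y',p')$, define

$$\Phi(z,z'):=\Big(\prod_{b=1}^mF(u_b,u'_b)\Big)\,\big\langle v(y,p),v(y',p')\big\rangle .$$

Then $\Phi(z,z)=1$, and $\Phi(z,z')=0$ whenever $z$ avoids $z'$. The matrix $\Phi$ is a submatrix of the Kronecker product of $m$ copies of $F$ and a Gram matrix of rank at most $2^N$. Its rank is therefore at most

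$$r:=2^{13m}\cdot 2^{N}=2^{15m}.$$

Fix vectors $\alpha_z,\beta_z\in\mathbb R^r$ with $\Phi(z,z')=\langle\alpha_z,\beta_{z'}\rangle$.

*Counting flags.* Call a chain of subspaces $\{0\}=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_s\subseteq\mathbb R^r$, with $s\ge1$, a *flag* if each $V_i$ is spanned by vectors $\alpha_z$. We can describe a flag by listing signatures whose vectors successively extend a basis of $V_{i-1}$ to one of $V_i$, and marking the position at which each $V_i$ is completed. Pad the list to length $r$ with unmarked entries. There are $K4^N\le 2^{28m}$ signatures, so the number of flags is at most

$$(2\cdot2^{28m})^r\le e^{21mr}.\tag{3}$$

*One flag.* Fix a flag. For $i\in[s]$ let

$$Y_i:=\{z:\ \alpha_z\in V_i,\ \ \beta_z\perp V_{i-1}\},$$

and for $u\in U$ and $y\in\{0,1\}^N$ let

$$\mu(u,y):=\big|\{i\in[s]:\ (u,y,p)\in Y_i\text{ for some }p\}\big|.$$

We claim that

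$$\sum_{y}\mu(u,y)\le2^N\qquad\text{for every }u\in U.\tag{4}$$

Fix $u$, and let $E_i\subseteq\mathbb R^{2^N}$ be the span of the vectors $v(y,p)$ with $(u,y,p)\in Y_i$. Suppose that $i<i'$, $z=(u,y,p)\in Y_i$ and $z'=(u,y',p')\in Y_{i'}$. Then $\alpha_z\in V_{i'-1}$ and $\beta_{z'}\perp V_{i'-1}$. Since $F$ has unit diagonal,

$$\langle v(y,p),v(y',p')\rangle=\Phi(z,z')=0 .$$

Thus the spaces $E_i$ are mutually orthogonal, and their dimensions sum to at most $2^N$. By Lemma 5(b), $\dim E_i$ is at least the number of $y$ for which $(u,y,p)\in Y_i$ for some $p$. Summing over $i$ gives (4).

*Random frames.* Choose the frames $\eta(u)$ independently and uniformly. For the fixed flag, the variables $\xi_u:=2^{-N}\mu(u,\eta(u))$ are independent. By (4), they lie in $[0,1]$ and have expectation at most $2^{-N}$. As $e^x\le1+(e-1)x$ on $[0,1]$, we have $E(e^{\xi_u})\le\exp((e-1)2^{-N})$. Markov's inequality now gives

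$$\Pr\Big[\sum_{u\in U}\mu(u,\eta(u))>2K\Big]\le\exp\big((e-3)K2^{-N}\big)\le\exp\big(-8^m r/4\big),$$

where we used $K2^{-N}\ge2^{18m}=8^mr$. For $m\ge3$ we have $8^m/4>21m$. By (3) and the union bound, we can therefore fix $\eta$ so that

$$\sum_{u\in U}\mu(u,\eta(u))\le2K\qquad\text{for every flag.}\tag{5}$$

*Conclusion.* Let $Z_1,\dots,Z_s$ be as in the statement. We may assume that $s\ge1$ and that no $Z_i$ is empty. Let $V_i$ be the span of the vectors $\alpha_z$ with $z\in Z_1\cup\dots\cup Z_i$.

If $z\in Z_i$, then every member of an earlier set avoids $z$, so $\beta_z\perp V_{i-1}$. Since $\langle\alpha_z,\beta_z\rangle=1$, this also shows that $\alpha_z\notin V_{i-1}$. Hence the spaces $V_i$ form a flag, and $Z_i\subseteq Y_i$ for every $i$.

Each $Z_i$ contains at most one signature with word $u$, and that signature has frame $\eta(u)$. So $\sum_i|Z_i|\le\sum_u\mu(u,\eta(u))$, and (5) completes the proof. □

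## 5 A Linear Integrality Gap for d-Dim Bin Packing

To apply Corollary 1 we need a fat instance whose LP value is bounded and whose conflict graph has chromatic number linear in the dimension. We use the following theorem.

**Theorem 2 (Lovász [17])** *Let $a\ge 1$ and $M\ge2a$. The graph whose vertices are the $a$-subsets of an $M$-element set, two subsets being adjacent when they are disjoint, has chromatic number $M-2a+2$.*

This graph is easy to realize as a conflict graph. The work lies in fitting a constant fraction of the items into one bin, even though there are exponentially many of them and their sides are at least $1/2$. To do so, we let the position of each item encode the corresponding subset.

**Lemma 6** *For every $a\ge1$ there is an instance $G$ in dimension $12a$, with all sides in $\{1/2,1\}$, such that $\chi(G)=a+2$ and $\mathrm{lp}(G)\le9$.*

**Proof** Let $X:=\{0,\dots,3a-1\}$, and index the coordinates by $X\times[4]$. For each $a$-subset $S\subseteq X$ create an item $g_S$ with side $1/2$ in the coordinates of $S\times[4]$ and side 1 elsewhere. Two items conflict exactly when their sets are disjoint, so $\chi(G)=a+2$ by Theorem 2.

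Call $S=\{s_0<s_1<\dots<s_{a-1}\}$ *good* if $s_j\le4j$ for all $j$. We show that the items of all good sets fit into one bin. For $0\le j<a$ and $i\in[4]$, place $g_S$ in the upper half of coordinate $(s_j,i)$ if $4j+i\in S$, and in the lower half otherwise.

Two distinct good sets $S,S'$ both contain 0. Write the smallest element on which they differ as $4j+i$, with $0\le j<a$ and $i\in[4]$. The sets agree on $\{0,\dots,4j\}$, and this range contains the $j+1$ smallest elements of each. Hence $s_j=s'_j$, and the two items lie in opposite halves of coordinate $(s_j,i)$.

By symmetry, for each $t\in X$ the set

$$C_t:=\{g_S:\ S-t \ (\mathrm{mod}\ 3a)\text{ is good}\}$$

is a configuration. It remains to show that each item lies in $C_t$ for at least $a/3$ values of $t$, since weight $3/a$ for each $t$ then gives an LP solution of value 9. We argue as in the cycle lemma [10].

Extend $S$ with period $3a$ to a set $\bar S$ of nonnegative integers, and let

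$$P(t):=4\,|\bar S\cap[0,t)|-t .$$

Then $P(t+3a)=P(t)+a$ and $P(t+1)\le P(t)+3$. Call $t\ge 0$ *low* if $P(t')\ge P(t)$ for all $t'\ge t$. Low points exist, and $t$ is low if and only if $t+3a$ is.

If $t$ is low and $s_0<\dots<s_{a-1}$ are the elements of $S-t\ (\mathrm{mod}\ 3a)$, then $4j-s_j=P(t+s_j)-P(t)\ge0$. So this shift of $S$ is good.

The next low point after a low point $t$ is the first minimizer of $P$ on $\{t+1,t+2,\dots\}$. The value of $P$ there is at most $P(t+1)\le P(t)+3$. Since $P$ grows by $a$ over a period, each period contains at least $a/3$ low points. □

The matching upper bound is the argument of [1] with volumes as weights. For completeness, we include the standard layer-packing estimate that it needs.

**Lemma 7** *For every $d$ and every $\rho>2^d$ there is a constant $\delta$ such that $\mathrm{opt}(S)\le\rho\,\mathrm{vol}(S)+\delta$ for every $d$-dimensional instance $S$, where $\mathrm{vol}(S)$ is the total volume of $S$.*

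**Proof** For $d=1$, Next Fit uses at most $2\,\mathrm{vol}(S)+1$ bins. For $d>1$, take constants $\rho',\delta'$ for dimension $d-1$ with $2\rho'<\rho$.

Call the last side of an item its height, and the remaining sides its base. Sort the items by nonincreasing height and cut the list into batches, closing a batch as soon as its total base volume reaches a parameter $B$. Each batch fits into at most $L:=\rho'(B+1)+\delta'$ layers whose height is that of its first item.

For every batch but the first, this height is at most $1/B$ times the volume of the preceding batch. The layers thus have total height at most $L(1+\mathrm{vol}(S)/B)$, and Next Fit stacks them into at most $2L(1+\mathrm{vol}(S)/B)+1$ bins. For large $B$ we have $2L/B\le\rho$. □

Combining Corollary 1 with Lemmas 6 and 7, we obtain:

**Theorem 3** *For $d$-Dim Bin Packing without rotations and every $d\ge1$,*

$$10^{-13}\,d\ \le\ \gamma_d^{\rm fat}\ \le\ \gamma_d\ \le\ 1+d\ln2 .$$

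**Proof** For $\lambda=9$ we have $\nu=549$ and $\kappa<2\cdot10^{10}$. Let $a:=\lfloor d/(12\kappa)\rfloor$. If $a=0$, the lower bound is less than 1 and holds trivially. Otherwise, Corollary 1 applied to the instance of Lemma 6 gives

$$\gamma_d^{\rm fat}\ge\frac{a+2}{18}\ge\frac{d}{216\,\kappa}\ge10^{-13}d.$$

For the upper bound, fix $\rho>2^d$. Let $x^*$ be an optimal solution of (1), of value $z$. A configuration has volume at most 1, so $\mathrm{vol}(I)\le z$. Draw $\lceil z\ln\rho\rceil$ configurations independently, choosing $C$ with probability $x^*_C/z$. Each item remains uncovered with probability at most $1/\rho$, so in some outcome the uncovered items have volume at most $z/\rho$. Lemma 7 then gives $\mathrm{opt}(I)\le(1+\ln\rho)z+\delta+1$. Let $z$ tend to infinity, and then $\rho$ to $2^d$. □

## 6 An Exponential Lower Bound for Subset-Oblivious Algorithms

We recall the definition from [1]. As there, the weight vectors are scaled solutions of the dual of (1), and in particular they are nonnegative. We write $w(S):=\sum_{i\in S}w_i$, and $\mathrm{appr}(S)$ for the number of bins that the algorithm uses on $S$.

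**Definition 1** *An algorithm is subset oblivious with guarantee $\rho$ if, for every $\varepsilon>0$, there are constants $k,\psi,\delta$ such that every instance $I$ has vectors $w^1,\dots,w^k\in\mathbb R_+^{I}$ satisfying:*

*(i) $w^j(C)\le\psi$ for every configuration $C$ and every $j$;*

*(ii) $w^j(I)\le\mathrm{opt}(I)$ for every $j$;*

*(iii) $\mathrm{appr}(S)\le\rho\max_j w^j(S)+\varepsilon\,\mathrm{opt}(I)+\delta$ for every $S\subseteq I$.*

Together with the analysis in [1], Theorem 3 already forces $\rho$ to be exponential in $d$. A direct rank argument gives a much better base.

**Lemma 8** *Let $D:=\lfloor d/2\rfloor\geq 1$. For every $n$ there is a fat $d$-dimensional instance consisting of $n$ levels of $4^D$ items each, such that each level fits into one bin, and no bin holds more than $3^D$ items from pairwise distinct levels.*

**Proof** We may assume $d=2D$. The unit square contains a pinwheel of four disjoint rectangles, two of size $(1/2+\Delta_\ell,\ 1/2-\Delta_\ell)$ and two of size $(1/2-\Delta_\ell,\ 1/2+\Delta_\ell)$. Level $\ell$ consists of the $4^D$ products of $D$ rectangles from this pinwheel, and they fit into one bin. Each item has exactly one short side in each of the $D$ pairs of coordinates.

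Consider a bin with items from distinct levels, and bit vectors $p_i\in\{0,1\}^d$ as in Lemma 1. For each item $i$ define a function on $\{0,1\}^d$ by

$$f_i(x):=\prod_{j:\ i\text{ is short in }j}\mathbf 1[x_j=p_i^j].$$

Then $f_i(p_i)=1$. If $i$ has a smaller level than $i'$, then $i$ is short in any coordinate that separates them, as in the proof of Claim 3. Hence $f_i(p_{i'})=0$, and the functions $f_i$ are linearly independent. They lie in the span of the $3^D$ monomials that use at most one variable from each pair of coordinates. □

**Theorem 4** *Every subset-oblivious algorithm for $d$-Dim Bin Packing without rotations has guarantee $\rho\ge(4/3)^{\lfloor d/2\rfloor}$. This holds regardless of running time, and even if the algorithm is required to work only on fat instances.*

**Proof** For $d=1$ the bound is trivial, by taking $S=I$ in (iii). Otherwise fix $\varepsilon>0$ and take the instance $I$ of Lemma 8, for which $\mathrm{opt}(I)\le n$. Form $S$ by choosing one item uniformly and independently from each level.

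By (i) and (ii), $w^j(S)$ is a sum of $n$ independent variables in $[0,\psi]$, with expectation at most $n/4^D$. By Chebyshev's inequality, for large $n$ there is a choice of $S$ with $w^j(S)\le n/4^D+\varepsilon n$ for all $j\in[k]$. Lemma 8 and (iii) give

$$n/3^D\le\mathrm{appr}(S)\le\rho\,(n/4^D+\varepsilon n)+\varepsilon n+\delta .$$

Let $n$ tend to infinity, and then $\varepsilon$ to 0. □

On fat instances of fixed dimension, Lemma 1 lets us list all configurations in polynomial time, so (1) can be solved exactly. Packing one item per bin is subset oblivious with guarantee $2^d$, as witnessed by the single vector with all entries $2^{-d}$. By [1, Corollary 1], R&A then has asymptotic guarantee arbitrarily close to $1+d\ln2$. This is less than $(4/3)^{\lfloor d/2\rfloor}$ for $d\ge20$, so we have:

**Corollary 2** *For $d\ge20$ and sufficiently small $\varepsilon>0$, R&A is an asymptotic $(1+d\ln2+\varepsilon)$-approximation algorithm for fat instances, but it is not subset oblivious with this guarantee.*

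## 7 Final Remarks

For boxes, the best subset-oblivious guarantee is $2^{\Theta(d)}$ and the integrality gap is $\Theta(d)$. Thus the logarithmic relation of [1] between these two quantities is tight up to a constant factor for this problem. We have not optimized the constant in Theorem 3, and its lower bound says nothing in small dimensions. Determining the right constant is open.

Theorem 3 concerns the LP and is not a hardness result. It shows that no algorithm can guarantee $o(d)$ times the LP value plus an additive term depending only on $d$. It would be interesting to know whether, for fat boxes and fixed $d$, a polynomial-time algorithm can achieve $o(d)$ times the *optimum*.

The lower bound extends to orthogonal rotations if the bin need not be a cube. Stretch axis $j$ by the factor $3^j$. The $j$-th side of a fat item then exceeds the length of every earlier axis, so only the original orientation fits. For rotations in a cubic bin our construction breaks down, and we do not know whether the gap is linear in $d$.
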